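# Convergence Rates of Generalized Tukey Medians without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang (2002) extended Tukey's depth by means of a score function and proved that the deepest point converges at the rate $n^{-1/2}$ at elliptic distributions. Here the rate is studied without any symmetry. The dimension $p\ge2$ is fixed, the score is bounded, odd and nondecreasing, and projections are standardized by a smooth M-scale of pairwise differences. The density is positive, and it and its first two derivatives satisfy a second moment condition. The error is then always $o_p(n^{-1/4})$, and it is $O_p(n^{-1/2})$ in the plane. For $p\ge3$ the first bound is best possible for every such score, including that of Tukey's median: given any $\delta_n\to0$, there is a fixed $C^\infty$ density at which the error is not $O_p(\delta_nn^{-1/4})$. For Lipschitz scores whose derivative has bounded variation, such as Huber's, these densities are exceptional. The deepest point is then root-$n$ consistent and asymptotically normal on an open dense set of densities.

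*Key words and phrases:* Asymmetric distribution, asymptotic normality, deepest point, minimax problem, Radon transform, rate of convergence.

*AMS subject classification:* 62H12, 62G20, 62G35.

*Short running title:* Deepest Points without Symmetry

## 1 Introduction

Depth functions order the points of $R^p$ from the center of a data cloud outward, and their deepest points are standard affine equivariant robust estimators of location (Tukey, 1975; Donoho and Gasko, 1992). Zhang (2002) replaced the signs counted in Tukey's depth by a general score $g$. His Theorem 3.2 gives the rate $n^{-1/2}$ for the deepest point $\hat\theta$, and it gives a limit law when a certain Gaussian minimax problem has a unique solution. The theorem assumes an elliptic distribution. Robust estimators, however, are meant for use when the model fails, and contamination usually destroys symmetry. This paper determines what becomes of the theorem in that case.

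The difficulty can be seen in three dimensions. The deepest point minimizes an outlyingness, which is a maximum over directions. At a symmetric distribution all directions are equally bad, and the outlyingness has a conical minimum. Without symmetry there may be only three worst directions, lying on one great circle. A move perpendicular to that circle then has no first order effect, and the Gaussian minimax problem has a whole line of solutions. The rate now depends on how the worst directions respond to sampling noise. Curvature may hold them in place, or they may slide along a ridge that leaves the circle very slowly.

Under the conditions of Section 2 we prove three results.

1. The error is $o_p(n^{-1/4})$, with no assumption on the worst directions (Theorem 3.1).
2. For $p\ge3$, no faster rate holds at all distributions, whichever score is used. The counterexamples are fixed $C^\infty$ densities arbitrarily close to a spherical one (Theorem 3.2).
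3. For Lipschitz scores whose derivative has bounded variation, $\hat\theta$ is root-$n$ consistent and asymptotically normal on an open dense set of distributions (Theorems 3.3 and 3.4). No uniqueness assumption is needed.

Our conditions are a bounded odd monotone score, a smooth M-scale of pairwise differences, and a smooth positive density with second moments. For smooth strictly increasing scores such as the logistic one, finite variance and a bound on ties can replace the density assumption in results 1 and 3. At elliptic distributions Zhang allows more general scores, scales and tails. His dispersion estimators are not treated here.

Most earlier rate results also rely on symmetry. This is so for the limit laws of Tukey's median in Nolan (1999) and Bai and He (1999), and for the finite sample bounds of Chen, Gao and Ren (2018), Minsker and Shen (2024) and Minsker and Yao (2026). Daouia and Paindaveine (2019) proved consistency for a related family of deepest points. Two works are closest to ours. Massé (2002) obtained a first order limit law for Tukey's median without symmetry, under regularity conditions. Theorem 3.1(ii) is of that kind, and Theorem 3.2 shows that a smooth positive density is not enough for such a law. Meitz and Shapiro (2025) obtained limit laws for sample minimax problems with twice differentiable integrands and finitely many inner maximizers. Theorem 3.3 is of their type, but it needs its own proof, because Huber's score is not smooth and the estimated scale prevents the criterion from being a sample average. Our main contributions are the matching bounds in Theorems 3.1(i) and 3.2, and the genericity statement in Theorem 3.4.

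Section 2 gives the definitions and conditions, Section 3 the results, and Section 4 the proofs. Throughout, $p\ge2$ is fixed, $S$ is the unit sphere, and $x_1,\dots,x_n$ is an independent sample from $F$ with empirical distribution $F_n$. The projections of $F$ and $F_n$ in direction $a$ are $F^a$ and $F_n^a$. Expectations under $F$ and $F_n$ are written $P$ and $P_n$, and $\mathbb G_n=\sqrt n(P_n-P)$. Transposition is denoted by $\tau$. Positive constants $c$ and $C$ may change from line to line.

## 2 The depth functions and their worst directions

For a score $g$ and a scale functional $s$, put
$$h_n(a,\theta)=P_n\,g\Big(\frac{a^\tau(x-\theta)}{s(F_n^a)}\Big),\qquad h(a,\theta)=P\,g\Big(\frac{a^\tau(x-\theta)}{s(F^a)}\Big).$$
Zhang's outlyingness functions are $O_n(\theta)=\sup_{a\in S}|h_n(a,\theta)|$ and $O(\theta)=\sup_{a\in S}|h(a,\theta)|$, and his depths are $1/(1+O_n)$ and $1/(1+O)$. We use the following conditions.

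**(G1).** $g$ is bounded, odd, nondecreasing and not identically zero.

**(G2).** (G1) holds, and $g(z)=\int_0^zg'$ with $g'$ of bounded variation on $R$.

**(G3).** (G2) holds, $g\in C^2$, $g'>0$, and $g''$ is bounded.

**(S).** The scale is
$$s(G)=\inf\Big\{s>0:\iint\rho((y-y')/s)\,dG(y)\,dG(y')\le3/4\Big\},$$
where $\rho\in C^2$ is even, $\rho(0)=0$, $\rho(\infty)=1$, $\rho'>0$ on $(0,\infty)$, and $\rho''$ is bounded and integrable.

An example is $\rho(z)=z^2/(1+z^2)$. Scales of this form were used by Croux, Rousseeuw and Hössjer (1994). Under (G1) and (S), $h$ and $h_n$ are odd in $a$, so the absolute values in $O$ and $O_n$ can be dropped.

We let $\hat\theta$ be any estimator with $O_n(\hat\theta)\le\inf O_n+1/n$. It may be arbitrary when some $s(F_n^a)$ vanishes, an event whose probability tends to zero under Condition (F) below. There are three main special cases.

(1) The sign score satisfies (G1), and the scale cancels. For distinct observations, $O_n-(1-2D_n)$ equals $0$ or $1/n$, where $D_n$ is the halfspace depth expressed as a proportion. Hence every Tukey median is an admissible $\hat\theta$.

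(2) Huber's score $\max\{-c,\min(z,c)\}$ satisfies (G2).

(3) The logistic score $\tanh(cz/2)$ satisfies (G3).

Let $\mathcal F_1$ be the set of distributions with a positive $C^2$ density $f$ such that
$$\|f\|_*=\sum_{|\alpha|\le2}\int(1+\|x\|^2)\,|\partial^\alpha f(x)|\,dx<\infty,$$
with the topology of this norm. Let $\mathcal F_2$ be the set of distributions with finite second moments such that $\Pr(a^\tau x_1=a^\tau x_2)<1/4$ for every $a\in S$. Convergence in $\mathcal F_2$ means weak convergence together with convergence of second moments. This larger class contains every mixture $(1-\varepsilon)F_o+\varepsilon H$ of finite variance with $F_o$ absolutely continuous and $\varepsilon<1/2$.

**(F).** Either $F\in\mathcal F_1$, or $F\in\mathcal F_2$ and (G3) holds.

Call a subset of $S$ *balanced* if its convex hull contains the origin. The next characterization is an analogue of the ray basis theorem for halfspace depth (Rousseeuw and Ruts, 1999).

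**Proposition 2.1** *Assume (G1), (S) and (F). Then $h$ is $C^2$ and $O$ has a unique minimizer $\theta(F)$. A point $\theta$ equals $\theta(F)$ if and only if the set of maximizers of $h(\cdot,\theta)$ is balanced. Moreover, $\nabla_\theta h(a,\theta(F))=-\kappa(a)a$ with $\kappa>0$.*

Write $v=O(\theta(F))$, and let $A=\{a\in S:h(a,\theta(F))=v\}$ be the set of *worst directions*. For $a\in A$, let $B_a$ be the Hessian of $-h(\cdot,\theta(F))$ at $a$, acting on the tangent space $a^\perp$.

We call $F$ *nondegenerate* if every $B_a$ is positive definite, in which case $A$ is finite. We call $F$ *regular* if, in addition, no proper subset of $A$ is balanced. For regular $F$, minimality implies that $A=\{a_0,\dots,a_k\}$ is affinely independent and spans a subspace of dimension $k$. There are then unique weights $\lambda_i>0$ with $\sum\lambda_i=1$ and $\sum\lambda_ia_i=0$.

Finally, put $r(a)=1/s(F^a)$ and
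$$\varphi_a(z)=g\big(r(a)\{z-a^\tau\theta(F)\}\big)-2\gamma(a)\int\rho\big(r(a)(z-y)\big)\,dF^a(y),\tag{2.1}$$
where
$$\gamma(a)=\frac{\partial_t\int g(t\{z-a^\tau\theta(F)\})\,dF^a(z)}{\partial_t\iint\rho(t(z-y))\,dF^a(z)\,dF^a(y)}\bigg|_{t=r(a)}.$$
Let $W$ be the centered Gaussian process on $S$ with the covariance of $\{\varphi_a(a^\tau x)\}$. Its paths are continuous, and they are $C^1$ under (G2); see Lemma 4.3.

## 3 Some properties of the deepest points

### 3.1 The rate valid at every distribution

**Theorem 3.1** *Assume (G1), (S) and (F).*

*(i) $\hat\theta-\theta(F)=o_p(n^{-1/4})$.*

*(ii) Suppose that the origin is interior to the convex hull of $A$. This always holds when $p=2$ or $F$ is centrally symmetric. Then $\hat\theta-\theta(F)=O_p(n^{-1/2})$. Furthermore, $\sqrt n(\hat\theta-\theta(F))$ converges in law to the minimizer of*
$$M(z)=\max_{a\in A}\{W(a)-\kappa(a)a^\tau z\}$$
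*whenever that minimizer is almost surely unique.*

**Remark 3.1** At an elliptic distribution $A=S$ and $\gamma=0$, so $M$ is the limit criterion of Zhang's Theorem 3.2.

Part (i) cannot be improved in any dimension above two. Let $F_0\in\mathcal F_1$ be the spherical distribution with density $f_0(x)\propto(1+\|x\|^2)^{-p-1}$.

**Theorem 3.2** *Let $p\ge3$ and assume (G1) and (S). For every positive sequence $\delta_n\to0$, every neighborhood of $F_0$ in $\mathcal F_1$ contains a distribution $F$ with a $C^\infty$ density such that, for every choice of $\hat\theta$,*
$$\limsup_{n\to\infty}\ \Pr\big\{\|\hat\theta-\theta(F)\|>\delta_nn^{-1/4}\big\}\ge\tfrac12 .$$

**Remark 3.2** The distribution does not depend on $n$. Applying the theorem to $\sqrt{\delta_n}$ gives a distribution at which the error is not $O_p(\delta_nn^{-1/4})$. Neither a smoother score nor a rule for breaking ties restores the root-$n$ rate at all distributions.

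### 3.2 The rate at a generic distribution

In this subsection $\hat\theta$ is an exact minimizer of $O_n$. Under (G2), (S) and (F), one exists with probability tending to one. The symbol $\nabla$ applied to a function on $S$ denotes its tangential gradient.

**Theorem 3.3** *Assume (G2), (S) and (F).*

*(i) If $F$ is nondegenerate, then $\hat\theta-\theta(F)=O_p(n^{-1/2})$.*

*(ii) Suppose that $F$ is regular, and let $\Pi$ be the orthogonal projection onto $\{a_0,\dots,a_k\}^\perp$. For $(y,z)\in R\times R^p$ put $L(a)=y+\kappa(a)a^\tau z-W(a)$. The linear equations*
$$L(a_i)=0\quad(0\le i\le k),\qquad \Pi\sum_{i=0}^k\lambda_iB_{a_i}^{-1}\nabla L(a_i)=0\tag{3.1}$$
*have a unique solution $(y,z)$. The vector $z$ is centered normal, and*
$$\sqrt n(\hat\theta-\theta(F))\xrightarrow{\mathcal L}z .$$

**Theorem 3.4** *Assume (G1) and (S). The regular distributions form an open dense subset of $\mathcal F_1$. For each $k=2,\dots,p$, those with exactly $k+1$ worst directions form a nonempty open set. Under (G3) the same statements hold in $\mathcal F_2$.*

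Thus the deepest point based on Huber's score is asymptotically normal on an open dense subset of $\mathcal F_1$. For the logistic score this also holds on an open dense subset of $\mathcal F_2$.

**Remark 3.3** When $k<p$, the function $M$ is constant along the range of $\Pi$. For $p\ge3$, the uniqueness required by the first order theory therefore fails with probability one on a nonempty open set of distributions. The last equation in (3.1) determines the missing components.

**Remark 3.4** Generic nondegeneracy is a familiar theme in optimization (Spingarn and Rockafellar, 1979). Here a perturbation of $h$ must come from a probability distribution, which also changes the scale. Lemma 4.4 handles this constraint, and it also supplies the examples in Theorem 3.2.

## 4 Technical proofs

Conditions (G1), (S) and (F) are in force throughout. For $\zeta=(b,\beta)$ with $b\ne0$, set
$$g_\zeta(x)=g(b^\tau x-\beta),\qquad\Gamma(\zeta)=Pg_\zeta,\qquad R(b)=\iint\rho(b^\tau(x-y))\,dF(x)\,dF(y).$$
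Then $R(r(a)a)=3/4$ and $h=\Gamma\circ\zeta_0$, where $\zeta_0(a,\theta)=r(a)(a,a^\tau\theta)$. The empirical versions are $\Gamma_n$, $R_n$, $r_n$ and $\zeta_n$. We write $\epsilon=n^{-1/2}$.

**Lemma 4.1** *The functions $\Gamma$, $R$, $r$ and $h$ are $C^2$, and $\partial_\beta\Gamma<0$. Convergence of distributions in $\mathcal F_1$, or in $\mathcal F_2$ under (G3), implies $C^2$ convergence of $h$ on compact sets.*

**Proof.** We may differentiate $R$ twice under the integral. The resulting integrands are continuous and grow at most quadratically. Hence $R$ is $C^2$, and it depends continuously on $F\in\mathcal F_2$ in the $C^2$ norm on compact sets. Convergence in $\mathcal F_1$ implies convergence in $\mathcal F_2$. The function $t\mapsto R(ta)$ has a positive derivative for $t>0$ and increases from $0$ to $\Pr(a^\tau x_1\ne a^\tau x_2)>3/4$. The implicit function theorem gives the assertions for $r$.

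Under (G3), $\Gamma$ is treated like $R$, and $g'>0$ gives $\partial_\beta\Gamma<0$.

Now let $F\in\mathcal F_1$. Near a point with $b_1\ne0$, say, substitute $y=b^\tau x-\beta$ for the first coordinate of $x$. The parameters then occur only in the argument of $f$ and in the Jacobian. For $f\in C_c^\infty$, two differentiations produce derivatives of $f$ of order at most two, multiplied by polynomials of degree at most two. So the local $C^2$ norm of $\Gamma$ is at most $C\|f\|_*$. This linear estimate extends to $\mathcal F_1$ by truncation and mollification. Finally, for small $t>0$,
$$\Gamma(b,\beta)-\Gamma(b,\beta+t)=\int\Pr(\beta+y<b^\tau x\le\beta+y+t)\,dg(y)\ge ct,$$
because $f$ is bounded below on compact sets. ∎

Lemma 4.1 gives
$$h(a,u)=h(a,0)-\kappa(a,u)\,a^\tau u,\tag{4.1}$$
where $\kappa(a,u)=-r(a)\int_0^1\partial_\beta\Gamma(r(a)a,\,t\,r(a)a^\tau u)\,dt$ is continuous and positive. We write $\kappa(a)=\kappa(a,0)$, which agrees with Section 2 when $\theta(F)=0$.

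**Lemma 4.2** *Let $A$ be the set of maximizers of $h(\cdot,0)$ and let $v=O(0)$. Let $\pi$ be a probability measure on $A$ with*
$$\int\kappa(a)a\,d\pi(a)=0.\tag{4.2}$$
*There are $c,\lambda>0$ and probability measures $\pi_u$, tending to $\pi$ in total variation as $u\to0$, with the following property. For all small $u$ and all bounded Borel functions $e$ on $S$,*
$$\sup_{a\in S}\{h(a,u)+e(a)\}\ge v+c\|u\|^2+\int e(a_u)\,d\pi_u(a),\qquad a_u=\frac{a-\lambda u}{\|a-\lambda u\|}.$$

**Proof.** Call the supremum $T$. Since $a\in A$ maximizes a $C^2$ function, $h(a_u,0)\ge v-C\lambda^2\|u\|^2$. Put $m_u(a)=\kappa(a)\|a-\lambda u\|/\kappa(a_u,u)$, which tends to $1$ uniformly as $u\to0$. Applying (4.1) at $a_u$ gives
$$m_u(a)\{T-v+C\lambda^2\|u\|^2-e(a_u)\}\ge\kappa(a)(\lambda\|u\|^2-a^\tau u).$$
Integrate with respect to $\pi$, and let $\pi_u$ be proportional to $m_u\pi$. By (4.2), for small $u$,
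$$T-v-\int e(a_u)\,d\pi_u\ge\big(\tfrac12\lambda\min\kappa-C\lambda^2\big)\|u\|^2 .$$
The coefficient is positive for small $\lambda$. ∎

**Proof of Proposition 2.1.** The function $O$ is continuous and tends to $g(\infty)$ at infinity, as the direction $-\theta/\|\theta\|$ shows. It is everywhere below $g(\infty)$ because $\partial_\beta\Gamma<0$. Hence it has a minimizer.

Suppose that the maximizers of $h(\cdot,\theta)$ are not balanced. Then some vector $w$ has $a^\tau w>0$ at all of them. A small move of $\theta$ along $w$ strictly decreases $h(a,\theta)$ on $\{a^\tau w>0\}$. On the complementary compact set, $h$ stays below its old maximum by continuity. So $\theta$ is not a minimizer.

Conversely, suppose that the maximizers are balanced, and translate so that $\theta=0$. A measure satisfying (4.2) exists, and Lemma 4.2 with $e=0$ shows that $0$ is a strict local minimizer. The sublevel sets of $O$ are convex, being intersections of halfspaces. Hence $0$ is the unique global minimizer. The remaining assertions follow from Lemma 4.1 and (4.1). ∎

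Unless stated otherwise, we now take $\theta(F)=0$. Let $K$ be the closed unit ball and put $W_n=\sqrt n(h_n-h)$. With $G_n=\sqrt n(\Gamma_n-\Gamma)$,
$$W_n=G_n\circ\zeta_n+\sqrt n(\Gamma\circ\zeta_n-\Gamma\circ\zeta_0).\tag{4.3}$$

**Lemma 4.3** *The samples can be realized on one probability space so that the following hold almost surely.*

*(a) $\sqrt n(r_n-r)$ converges in $C^1(S)$, and the last term of (4.3) converges in $C^1(S\times K)$.*

*(b) $W_n$ converges uniformly on $S\times K$ to a continuous function $W(a,u)$, and $W(\cdot,0)$ is the process of Section 2.*

*(c) Under (G2), the limit is $C^1$ and the Lipschitz constant of $W_n-W$ tends to zero. The Lipschitz constants of $G_n$ on compact sets stay bounded.*

**Proof.** Empirical processes and U-processes indexed by measurable VC-subgraph classes with square integrable envelopes converge weakly in the supremum norm (van der Vaart and Wellner, 1996; Arcones and Giné, 1993). The limit of a U-process is that of its Hájek projection.

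Put $V_n=\sqrt n(R_n-R)$. For parameters in a compact set, these theorems apply to $G_n$, $V_n$ and $\nabla V_n$. Under (G2) they also apply to
$$\dot G_n(\zeta)=\mathbb G_n\{(x,-1)\,g'(b^\tau x-\beta)\}.$$
Indeed, $g$, $\rho$, $\rho'$ and $g'$ have bounded variation. Each class is therefore built from differences of bounded monotone functions of affine forms, possibly multiplied by one fixed coordinate. The diagonal terms in $R_n$ and $\nabla R_n$ vanish.

The convergence is joint, by the finite dimensional central limit theorem. The limits $G$, $V$, $\nabla V$ and $\dot G$ have continuous paths, because the indexing functions are $L^2$-continuous in their parameters. By the representation theorem (van der Vaart and Wellner, 1996, Section 1.10), we may take the convergence to be uniform and almost sure.

From $R_n(r_n(a)a)=3/4$, monotonicity and the mean value theorem give, uniformly in $a$,
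$$\sqrt n(r_n-r)\to-\frac{V(ra)}{a^\tau\nabla R(ra)}.$$
Extend $r_n$ off the sphere by the same equation. Then
$$\nabla r_n=-\frac{r_n\nabla R_n(r_na)}{a^\tau\nabla R_n(r_na)},$$
and likewise for $r$. Since $R$ is $C^2$, the expression
$$\sqrt n\{\nabla R_n(r_na)-\nabla R(ra)\}=\nabla V_n(r_na)+\sqrt n\{\nabla R(r_na)-\nabla R(ra)\}$$
converges uniformly. Hence so does $\sqrt n(\nabla r_n-\nabla r)$. As $\Gamma$ is $C^2$, the chain rule gives the rest of (a).

Part (b) follows from (4.3), with $W(a,0)=G(ra,0)-\gamma(a)V(ra)$. This process has the covariance given by (2.1).

Under (G2), the increment of $G_n$ along any segment is the line integral of $\dot G_n$. So $G$ is $C^1$, and the local Lipschitz constants of $G_n-G$ tend to zero. Also $G\circ\zeta_n\to G\circ\zeta_0$ in $C^1$. This proves (c). ∎

**Proof of Theorem 3.1.** We argue pathwise on the space of Lemma 4.3. For $0<t\le1$, the minimum of $O$ on $\|u\|=t$ exceeds $v$. By uniform convergence, $O_n>O_n(0)+c$ on that sphere for large $n$. The sublevel sets of $O_n$ are convex, so the same inequality holds outside the sphere. Thus $\hat\theta\to0$.

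By (4.1), Lemma 4.3(b) and compactness of $S$,
$$\epsilon^{-1}\{O_n(\epsilon z)-v\}\to M(z)\quad\text{uniformly for bounded }z.\tag{4.4}$$
With $m=\inf M$, this gives $\limsup\epsilon^{-1}\{O_n(\hat\theta)-v\}\le m$.

Next we use duality, as in the perturbation theory of Bonnans and Shapiro (2000). The probability measures on $A$ form a compact convex set, so the minimax theorem yields
$$m=\max_\pi\inf_z\int\{W(a)-\kappa(a)a^\tau z\}\,d\pi=\max\Big\{\int W\,d\pi:\ \pi\text{ satisfies (4.2)}\Big\}.$$
Apply Lemma 4.2 with a maximizing $\pi$, with $u=\hat\theta$ and with $e=\epsilon W_n(\cdot,\hat\theta)$. We obtain
$$O_n(\hat\theta)\ge v+c\|\hat\theta\|^2+\epsilon m+o(\epsilon).$$
The two bounds give $\|\hat\theta\|^2=o(\epsilon)$, which is (i).

Under the hypothesis of (ii), each $u$ admits an $a\in A$ with $a^\tau u\le-c\|u\|$. Then (4.1) gives $O_n(u)\ge v+c\|u\|-O(\epsilon)$ on $K$. So $\hat\theta/\epsilon$ is bounded, and by (4.4) all its limit points minimize $M$.

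It remains to check the two special cases. If $v=0$, as under central symmetry, then $A=S$. If $v>0$, then $A$ contains no antipodal pair, since $h$ is odd in $a$. A compact balanced subset of the circle with no antipodal pair has the origin in the interior of its convex hull. ∎

The next lemma uses the classical Fourier slice description of the Radon transform (Helgason, 1999).

**Lemma 4.4** *Let $F$ have density $f=f_1+c_0f_0$, where $0\le f_1\in C_c^\infty$ and $c_0>0$. Put $\theta_0=\theta(F)$, and let $U\in C^\infty(S)$ be odd. For all small $\eta>0$ there is $F_\eta\in\mathcal F_1$, with a $C^\infty$ density $f_\eta$, such that*
$$h_{F_\eta}(a,\theta_0)=h_F(a,\theta_0)+\eta U(a),\qquad a\in S.$$
*As $\eta\to0$, $\|f_\eta-f\|_*\to0$ and $\sup|f_\eta-f|/f_0\to0$. If $F=F_0$, then $F_\eta^a$ depends on $a$ only through $U(a)$.*

**Proof.** Take $0\le\chi\in C_c^\infty(0,\infty)$, not identically zero, and put $\psi(z)=\int_0^\infty\chi(t)\sin(tz)\,dt$. This is an odd Schwartz function whose Fourier transform has compact support away from zero. Also $\int_0^\infty\psi=\int\chi(t)t^{-1}dt>0$.

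The functions $\varphi_a$ are uniformly bounded and tend to $\pm g(\infty)-2\gamma(a)$ at $\pm\infty$, uniformly in $a$. Hence
$$\int\varphi_a(Tz)\psi(z)\,dz\to2g(\infty)\int_0^\infty\psi>0\qquad(T\to\infty),$$
uniformly in $a$. After dilating $\psi$, we may assume that $\int\varphi_a\psi>0$ for every $a$.

For odd $Q\in C^\infty(S)$, define $\nu_Q$ by its Fourier transform
$$\hat\nu_Q(\xi)=Q(\xi/\|\xi\|)\,\hat\psi(\|\xi\|).$$
This transform is smooth, compactly supported, odd and purely imaginary. So $\nu_Q$ is a real Schwartz function with integral zero. Since $\hat\nu_Q(ta)=Q(a)\hat\psi(t)$ for all real $t$, the projection of $\nu_Q$ in direction $a$ is $Q(a)\psi$.

Let $f^a$ be the density of $F^a$. It has a polynomial lower bound, so $f^a+w\psi$ is a density for all small $|w|$. Let $\sigma(a,w)$ be its scale, and put
$$\Lambda(a,w)=\int g\Big(\frac{z-a^\tau\theta_0}{\sigma(a,w)}\Big)(f^a+w\psi)(z)\,dz .$$
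The projection of $f_1$ is smooth and compactly supported in $(a,z)$, and that of $f_0$ is a multiple of a power of $1+z^2$. Therefore
$$(a,w,\sigma)\mapsto\sigma\,(f^a+w\psi)(a^\tau\theta_0+\sigma\,\cdot)$$
is a $C^\infty$ map into $L^1(R)$. The scale equation involves a bounded quadratic form of this rescaled density, and $\Lambda$ is a bounded linear form of it. Thus $\sigma(a,w)$ and $\Lambda$ are $C^\infty$. Implicit differentiation gives $\partial_w\Lambda(a,0)=\int\varphi_a\psi>0$.

For small $\eta$, the equation $\Lambda(a,w)=\Lambda(a,0)+\eta U(a)$ therefore has a unique small solution $w=Q_\eta(a)$. It is smooth in $(a,\eta)$, and $Q_0=0$. It is odd in $a$, because $\Lambda(-a,-w)=-\Lambda(a,w)$. Since $\nu_{Q_\eta}\to0$ in the Schwartz space, $f_\eta=f+\nu_{Q_\eta}$ has the required properties. If $F=F_0$, then $f^a$ and $\Lambda$ do not depend on $a$, which gives the last assertion. ∎

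We shall use the following choice of $U$. Let $Z\subset S$ be a finite set or a smooth embedded closed curve, with $Z\cap(-Z)=\emptyset$. Put
$$U_Z(a)=\Theta\big(\operatorname{dist}(a,Z)^2\big)-\Theta\big(\operatorname{dist}(-a,Z)^2\big).$$
Here $\Theta$ is a smooth nonincreasing function on $[0,\infty)$ with $\Theta(0)=1$, $\Theta'(0)<0$ and sufficiently small support. Then $U_Z$ is smooth and odd, and
$$U_Z=1\text{ on }Z,\qquad U_Z(a)\le1-c\operatorname{dist}(a,Z)^2.\tag{4.5}$$

**Proof of Theorem 3.2.**

*Step 1: the distribution.* Let $t_1=1/2$ and $t_{j+1}=t_j^4$. Choose $n_1<n_2<\cdots$ so large that $\omega_j=n_j^{-1/4}t_j^{-2}$ is decreasing and
$$\omega_j\le t_{j+1}^{\,j},\qquad\delta_{n_j}\le t_j^4.\tag{4.6}$$

Define $\omega$ on $[0,\pi/3]$ as follows. Put $\omega(0)=0$, $\omega=\omega_j$ on $[2t_{j+1},t_j]$, and $\omega=\omega_1$ on $[t_1,\pi/3]$. On $[t_{j+1},2t_{j+1}]$, interpolate by a rescaled copy of a fixed smooth monotone step. The $l$th derivative there is at most $C_l\omega_jt_{j+1}^{-l}$, which tends to zero by (4.6). So $\omega$ extends to a $C^\infty$ even function of period $2\pi/3$. Let $Z$ be the closed curve
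$$q(\alpha)=\Big(\sqrt{1-\omega(\alpha)^2}\cos\alpha,\ \sqrt{1-\omega(\alpha)^2}\sin\alpha,\ \omega(\alpha),\ 0,\dots,0\Big).$$
Its third coordinate is positive except at the points $e_i=q(2\pi i/3)$, $i=0,1,2$, which form an equilateral triangle centered at the origin. Hence $Z$ is balanced and $Z\cap(-Z)=\emptyset$.

Apply Lemma 4.4 to $F_0$ and $U_Z$. Fix $\eta$ so small that $F=F_\eta$ lies in the given neighborhood and its density lies between $f_0/2$ and $2f_0$. Then $h(a,0)=\eta U_Z(a)$, so Proposition 2.1 gives $\theta(F)=0$, $v=\eta$ and $A=Z$. All projections $F^a$ with $a\in Z$ coincide. Thus $\kappa(a)=\kappa$ and $\varphi_a=\varphi$ do not depend on $a\in Z$.

From now on $n=n_j$, $t=t_j$ and $j\to\infty$. Note that $\omega_j=\sqrt\epsilon\,t^{-2}$ and $\sqrt\epsilon\le t^{4j+2}$. Let $e_*$ be the third coordinate vector, and put
$$Y_n(\alpha)=\frac13\sum_{i=0}^2W_n\big(q(\alpha+2\pi i/3),0\big).$$

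*Step 2: a modulus of continuity.* On compact parameter sets,
$$P(g_\zeta-g_{\zeta'})^2\le C\|\zeta-\zeta'\|.\tag{4.7}$$
To see this, write $g$ almost everywhere as a constant plus a mixture of indicators of half-lines, and use $F\le2F_0$. Rotating a halfspace through an angle $\alpha$ changes it on a set of $F_0$-measure at most $\alpha/\pi$. The effect of changing $\beta$ or $\|b\|$ is controlled because $(1+|z|)f_0^a(z)$ is bounded.

We use the following maximal inequality (van der Vaart and Wellner, 2011, Theorem 2.1). For a uniformly bounded measurable class with polynomial uniform covering numbers and $L^2(P)$ radius at most $\delta<1/2$, the expected supremum of $|\mathbb G_n|$ is at most
$$C\{\delta\sqrt{\log(1/\delta)}+\epsilon\log(1/\delta)\}.$$
Apply it to the differences $g_\zeta-g_{\zeta'}$ with $\delta=Ct^2$. The increments of $G_n$ over distances $O(t^4)$ are then uniformly $o_p(t)$. By (4.3) and Lemma 4.3(a), for every fixed $C$,
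$$\sup\big\{|W_n(a,u)-W_n(a',0)|:\ \|a-a'\|+\|u\|\le Ct^4\big\}=o_p(t).\tag{4.8}$$

*Step 3: a deep point away from the origin.* The three equations
$$Y_n(0)+\kappa e_i^\tau z_n=W_n(e_i,0),\qquad i=0,1,2,$$
have a solution $z_n=O_p(1)$ in the span of the $e_i$. Put $u^*=\epsilon z_n+\sqrt\epsilon\,t\,e_*$, so that $\|u^*\|^2=O_p(\epsilon t^2)$.

For $a\in S$, let $b=q(\alpha)$ be a nearest point of $Z$ and let $d=\|a-b\|$. By (4.5) and the smoothness of $h$,
$$h(a,u^*)\le h(b,u^*)-cd^2+Cd\|u^*\|\le v-\kappa b^\tau u^*-\tfrac c2d^2+C\|u^*\|^2 .$$
Consequently, uniformly in $a$,
$$\frac{h_n(a,u^*)-v}{\epsilon}\le-\frac{cd^2}{2\epsilon}-\frac{\kappa t\,\omega(\alpha)}{\sqrt\epsilon}+\{W_n(a,u^*)-\kappa b^\tau z_n\}+O_p(t^2).$$
The term in braces is uniformly $O_p(1)$. There are three cases.

- If $d>t^4$, the first term tends to $-\infty$ uniformly.
- If $\alpha$ is at distance at least $2t^4$ from the multiples of $2\pi/3$, then $\omega(\alpha)\ge\omega_j$. The second term is then at most $-\kappa/t$.
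- Otherwise $a$ and $b$ are within $Ct^4$ of some $e_i$. By (4.8), the term in braces is $Y_n(0)+o_p(t)$.

Hence
$$O_n(u^*)\le v+\epsilon\{Y_n(0)+o_p(t)\}.\tag{4.9}$$

*Step 4: points near the origin.* The three points $b_i=q(t+2\pi i/3)$ have average $\omega_je_*$. For $\|u\|\le\sqrt\epsilon\,t^4$ it follows that
$$\frac13\sum_ih(b_i,u)=v-\kappa\omega_je_*^\tau u+O(\|u\|^2)=v+O(\epsilon t^2).$$
Together with (4.8) and (4.9), this gives
$$\inf_{\|u\|\le\sqrt\epsilon\,t^4}O_n(u)-O_n(u^*)\ge\epsilon\{Y_n(t)-Y_n(0)+o_p(t)\}.\tag{4.10}$$

*Step 5: the sign of the right side.* We first linearize $W_n(a,0)$ at the six nonrandom points $b_i$ and $e_i$. Since $r_n-r=O_p(\epsilon)$, Step 2 gives $G_n(r_na,0)=G_n(ra,0)+o_p(t)$. By Taylor's formula and $\sup\|\nabla V_n\|=O_p(1)$, the last term of (4.3) is $-\gamma(a)V_n(ra)+O_p(\epsilon)$. The kernel of $V_n$ is bounded, so $V_n(ra)$ differs from its Hájek projection by $O_p(\epsilon)$. Therefore
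$$Y_n(t)-Y_n(0)=\mathbb G_nH_j+o_p(t),\qquad H_j(x)=\frac13\sum_i\{\varphi(b_i^\tau x)-\varphi(e_i^\tau x)\}.$$

We claim that the standard deviation $\sigma_j$ of $H_j$ under $F$ is at least $ct$. Let $T_\alpha$ rotate the first two coordinates through the angle $\alpha$, and put
$$J_\alpha(x)=\frac13\sum_i\varphi\big((T_\alpha e_i)^\tau x\big),\qquad\Delta(\alpha)=\|J_\alpha-J_0\|_{L^2(F_0)}.$$
By rotation invariance of $F_0$, the function $\Delta$ is continuous and subadditive. Along almost every ray,
$$J_0(x)-J_\pi(x)\to\tfrac23g(\infty)\sum_i\operatorname{sign}(e_i^\tau x)\ne0 ,$$
so $\Delta(\pi)>0$. The inequality $\Delta(\pi)\le(\pi/t)\Delta(t)+\sup_{0\le\alpha\le t}\Delta(\alpha)$ now gives $\Delta(t)\ge ct$ for small $t$.

The function $J_t-J_0$ has mean zero under $F_0$, and $F\ge F_0/2$. Its variance under $F$ is therefore at least $\Delta(t)^2/2$. Also $\|b_i-T_te_i\|\le2\omega_j$. By (4.7) and the Lipschitz continuity of $\rho$, the $L^2(F)$ distance between $H_j$ and $J_t-J_0$ is $O(\sqrt{\omega_j})=o(t)$. This proves the claim.

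The $H_j$ are uniformly bounded and $\sqrt n\,\sigma_j\to\infty$. By Lindeberg's theorem, $\mathbb G_nH_j/\sigma_j$ converges to a standard normal variable. Since $\epsilon=o(t)$, the right side of (4.10) exceeds $\epsilon^2=1/n$ with probability tending to $1/2$. On that event,
$$\|\hat\theta\|>n^{-1/4}t^4\ge\delta_nn^{-1/4}.\qquad∎$$

**Proof of Theorem 3.3.** We again argue pathwise on the space of Lemma 4.3. Put $v_n=O_n(\hat\theta)$ and $d_n=\|\hat\theta\|+\epsilon$. Then $d_n\to0$ and $v_n-v=O(\epsilon)$. Consider the nonnegative functions
$$\phi(a)=v-h(a,0),\qquad\phi_n(a)=v_n-h_n(a,\hat\theta).$$

By Lemmas 4.1 and 4.3(c), for large $n$ the function $\Gamma_n$ is continuous and strictly decreasing in $\beta$ on the relevant compact set. The separation argument in the proof of Proposition 2.1 then shows that the zero set of $\phi_n$ is balanced. By Carathéodory's theorem there are zeros $b_{n0},\dots,b_{np}$ and convex weights $\mu_{nj}$ with
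$$\sum_j\mu_{nj}b_{nj}=0.\tag{4.11}$$

Every subsequence has a further subsequence along which $b_{nj}\to b_j\in A$, $\mu_{nj}\to\mu_j$ and
$$(v_n-v,\ \hat\theta,\ \epsilon)/d_n\to(y,z,\alpha),\qquad\|z\|+\alpha=1.$$
Write $N_n=\phi_n-\phi$. By Lemmas 4.1 and 4.3(c), $N_n/d_n$ converges in Lipschitz norm to the $C^1$ function
$$L_\alpha(a)=y+\kappa(a)a^\tau z-\alpha W(a).$$

Since $\phi_n(b_{nj})=0\le\phi_n(b_j)$, nondegeneracy gives
$$c\|b_{nj}-b_j\|^2\le\phi(b_{nj})\le N_n(b_j)-N_n(b_{nj})\le Cd_n\|b_{nj}-b_j\|.$$
So $b_{nj}-b_j=O(d_n)$, and $N_n(b_{nj})=-\phi(b_{nj})=O(d_n^2)$. It follows that
$$L_\alpha(b_j)=0\quad\text{for all }j.\tag{4.12}$$

Uniformly over bounded $w\perp b_j$,
$$d_n^{-2}\Big\{\phi_n\Big(\frac{b_j+d_nw}{\|b_j+d_nw\|}\Big)-\phi_n(b_j)\Big\}\to\tfrac12w^\tau B_{b_j}w+w^\tau\nabla L_\alpha(b_j).$$
As $b_{nj}$ minimizes $\phi_n$, we obtain $(b_{nj}-b_j)/d_n\to-B_{b_j}^{-1}\nabla L_\alpha(b_j)$. Let $\Pi'$ be the orthogonal projection onto $\{b_0,\dots,b_p\}^\perp$. Applying $\Pi'/d_n$ to (4.11) gives
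$$\Pi'\sum_j\mu_jB_{b_j}^{-1}\nabla L_\alpha(b_j)=0.\tag{4.13}$$

Suppose that $\alpha=0$. Then $y=0$ and $\|z\|=1$. By (4.12), $z$ is orthogonal to every $b_j$, so $\Pi'z=z$ and $\nabla L_\alpha(b_j)=\kappa(b_j)z$. The inner product of (4.13) with $z$ is
$$\sum_j\mu_j\kappa(b_j)\,z^\tau B_{b_j}^{-1}z=0,\tag{4.14}$$
which is impossible. Hence every subsequential limit has $\alpha>0$, and $\hat\theta=O(\epsilon)$. This proves (i).

Now let $F$ be regular. Since $\sum\mu_jb_j=0$, the $b_j$ include every point of $A$, and the total weight at $a_i$ is $\lambda_i$. Thus $\Pi'=\Pi$, and (4.12) and (4.13) say that $(y,z)/\alpha$ solves (3.1).

System (3.1) has $(k+1)+(p-k)$ scalar equations in $p+1$ unknowns, and its coefficient matrix is nonrandom. To see that the matrix is invertible, set $W=0$. Multiplying the first $k+1$ equations by $\lambda_i/\kappa(a_i)$ and summing gives $y=0$. The calculation leading to (4.14) then gives $z=0$.

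The solution is therefore a fixed linear function of the centered Gaussian vector $(W(a_i),\nabla W(a_i))_{0\le i\le k}$. All limit points of $\hat\theta/\epsilon$ equal its $z$ component, which proves (ii). ∎

**Proof of Theorem 3.4.** We begin with openness. Let $F$ be regular and let $F_j\to F$. Lemma 4.1 and the consistency argument in the proof of Theorem 3.1 give $\theta(F_j)\to\theta(F)$. Hence $h_{F_j}(\cdot,\theta(F_j))$ converges to $h_F(\cdot,\theta(F))$ in $C^2(S)$.

Choose disjoint closed caps around $a_0,\dots,a_k$ on which the Hessian of the limit is negative definite. Take them so small that any balanced subset of their union meets every cap. This is possible because no proper subset of $A$ is balanced. For large $j$, the worst directions of $F_j$ lie in these caps, are nondegenerate, and number at most one per cap. They are balanced, so there is exactly one in each cap, and no proper subset of them is balanced. Thus $F_j$ is regular with the same $k$.

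We turn to density. By truncation, mollification and mixing with $F_0$, the distributions in Lemma 4.4 are dense in both $\mathcal F_1$ and $\mathcal F_2$. Let $F$ be one of them. If $v>0$, let $Z$ be a minimal balanced subset of $A$. It is finite and contains no antipodal pair. If $v=0$, then $A=S$, and we let $Z$ be the vertices of an equilateral triangle on a great circle.

Apply Lemma 4.4 with $U=U_Z$. By (4.5), the function $h_F(\cdot,\theta(F))+\eta U_Z$ attains its maximum exactly on $Z$, with negative definite Hessians. Since $Z$ is balanced, Proposition 2.1 gives $\theta(F_\eta)=\theta(F)$. Hence $F_\eta$ is regular, and $F_\eta\to F$ as $\eta\to0$.

Finally, for $2\le k\le p$, take $F=F_0$ and let $Z\subset S$ be the vertex set of a regular $k$-simplex centered at the origin. The same construction gives a regular distribution with exactly $k+1$ worst directions. ∎
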